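# Partial Fourier Transform with Fewer Updates per Sample

Claude

*Autonomous unpublished manuscript*

## Abstract

If each sample of a signal $\boldsymbol a$ may update only $r$ out of $K$ linear counters, how accurately can a linear map recover $L>r$ consecutive Fourier coefficients from them? For fixed $r$, the Partial Fourier Transform (PFT) of Park, Jang and Kang guarantees an error of $O(\sigma^{-r})\|\boldsymbol a\|_1$, where $\sigma=K/L$. We call the exponent the *order*. Splines have the same order, and no shift-invariant kernel of width $r$ has a higher one.

We show that, among schemes that work for every signal length, order $r$ is optimal if and only if $r\le2$. A construction from point–line incidences has bounded weights and order $(4r-4)/3$. With unrestricted weights we obtain order $(4r-2)/3$. In the other direction, we prove that no such scheme has order above $\lfloor (r+1)^2/4\rfloor$, and that unrestricted weights attain this value when $L=r+1$. Finally, if the signal length is at most $L$ times a fixed power of $\sigma$, unrestricted weights give an exponent $\Omega(r^2)$ for every $L$.

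## 1 Introduction

How many times must a partial Fourier transform use each input sample? The PFT algorithm of Park, Jang and Kang (2020) estimates $L=2M+1$ consecutive Fourier coefficients of a vector $\boldsymbol a\in\mathbb C^N$. It cuts the input into $p$ blocks and accumulates $r$ polynomial moments in each block. Every sample thus updates $r$ out of $K=rp$ counters, and the remaining steps read only the counters. These updates are the term $rN$ in the running time of PFT, which dominates when $L\ll N$.

PFT guarantees an error of at most $\epsilon\|\boldsymbol a\|_1$ in each coefficient. Here $\epsilon$ is the error of approximating $e^{\pi \mathrm ix}$ on $|x|\le M/p$ by a polynomial with $r$ terms. For fixed $r$ and large oversampling $\sigma=K/L$, this is $\Theta(\sigma^{-r})$. The exponent looks forced, since each update appears to pay for one Taylor coefficient.

We study the following problem: *given $r$, $K$ and $L$, find the smallest tolerance $\epsilon$ that a linear scheme with $K$ counters can guarantee when each sample updates at most $r$ of them.* The counters may be arbitrary linear functions of the input. Our results hold for fixed $r$, with constants independent of $N$, $K$ and $L$.

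- **A stable scheme of higher order.** For every $N$ and $L$, an explicit scheme with bounded weights has tolerance $O(\sigma^{-(4r-4)/3})$ (Theorem 4). This beats PFT for $r\ge5$.
- **Further gains from unrestricted weights.** The exponent rises to $(4r-2)/3$ for every $L$, and to $\lfloor (r+1)^2/4\rfloor$ for $L=r+1$. It is $\Omega(r^2)$ for every $L$ if $N/L$ is at most a fixed power of $\sigma$ (Theorem 5).
- **A lower bound.** For $K\ge L>r$ and any fixed $\eta>0$, every scheme satisfies $\epsilon+L/N=\Omega(\sigma^{-\lfloor (r+1)^2/4\rfloor-\eta})$ (Theorem 7).

Transposing a scheme gives an interpolation rule. It evaluates a trigonometric polynomial with $L$ frequencies by $r$ lookups in a table of $K$ linear measurements. All our results apply to this problem as well.

## 2 Related Work

**Partial and nonuniform Fourier transforms.** Nonuniform FFTs also begin by adding each sample to a few counters. They use Gaussian windows (Dutt and Rokhlin, 1993), B-splines (Beylkin, 1995), Taylor expansions (Anderson and Dahleh, 1996), or low-rank expansions (Ruiz-Antolín and Townsend, 2018). In these methods, as in PFT, each counter collects one interval of samples. Blu, Thévenaz and Unser (2001) characterize the shift-invariant kernels of minimal support for a given order; order $r$ requires support of length $r$. We know of no earlier scheme of order above $r$. Recent work lowers the total operation count of the exact DFT (OpenAI, 2026; Yao and Liu, 2026), which is a different cost measure from ours.

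**Tables and libraries.** Multipartite tables (de Dinechin and Tisserand, 2005) index several tables by different digits of the argument in order to avoid multiplications. Nonlinear Kolmogorov widths (Temlyakov, 1998; Bonito et al., 2020) measure approximation by a library of subspaces and charge for the number of subspaces. We charge for the vectors that span them. Nelson and Nguyen (2013) prove lower bounds on the number of updates for norm-preserving maps.

**Techniques.** Our grid of points and lines is the example of Elekes (2002) for the theorem of Szemerédi and Trotter (1983). Lemma 3 combines the digit polynomials of Toom (1963) with a degeneration of the kind introduced by Bini et al. (1979). The lower bound adapts cell sampling (Panigrahy, Talwar and Wieder, 2010; Larsen, 2012) and the entropy argument for symmetric multilevel diversity coding (Yeung and Zhang, 1999). Lemma 6 is a qualitative complex form of a classical fact about Wronskians (Pólya, 1922).

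## 3 Proposed Method

### 3.1 Overview

The construction and its analysis address three questions.

1. **How can $r$ terms do the work of $2r-2$ Taylor terms?** We add a negligible companion to the Taylor polynomial. The sum has a symmetry that places it in a space of dimension $r$ (Section 3.3).
2. **How can we afford the many spaces this requires?** Each space corresponds to a line in a plane and is spanned by any $r$ points of that line. A grid of $O(B)$ points serves $B^2$ lines (Section 3.4). Curves of higher degree allow more sharing (Section 3.5).
3. **What limits the sharing?** High accuracy forces small groups of a sample's counters to reveal its position. An entropy inequality bounds how much they can reveal (Section 3.6).

We write $[\nu]=\{0,\dots,\nu-1\}$. Constants in $O(\cdot)$ may depend on $r$ and on other parameters declared fixed.

### 3.2 Sketches and windows

Let $\hat a_m=\sum_{n\in[N]}a_ne^{-2\pi\mathrm imn/N}$. Multiplying the samples by unimodular constants moves any band of length $L$ to $[L]$, so we treat only this band. Put
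$$\gamma(t)=(e^{-2\pi\mathrm imt})_{m\in[L]}.$$

**Definition 3.1.** A *$(K,r)$-sketch* consists of a matrix $S\in\mathbb C^{K\times N}$ with at most $r$ nonzero entries in each column and a matrix $R\in\mathbb C^{L\times K}$. It has *tolerance* $\epsilon$ if
$$\max_{m\in[L]}|\hat a_m-(RS\boldsymbol a)_m|\le\epsilon\|\boldsymbol a\|_1\qquad\text{for all }\boldsymbol a\in\mathbb C^N.$$
The entries of $S\boldsymbol a$ are the *counters*, the entries of $S$ are the *weights*, and the columns $R_k$ of $R$ are the *atoms*. ∎

Equivalently, $\|\gamma(n/N)-\sum_kS_{kn}R_k\|_\infty\le\epsilon$ for every $n$. A family of sketches is *stable* if $\sum_k|S_{kn}|\,\|R_k\|_\infty=O(1)$ for every $n$.

**Definition 3.2.** A *universal* $(K,r)$-sketch of tolerance $\epsilon$ is a set of $K$ atoms such that every $\gamma(t)$, $t\in[0,1)$, is within $\epsilon$ of a combination of $r$ atoms in the maximum norm. It gives a sketch for every $N$. The *optimal order* $\alpha(r,L)$ is the supremum of all $\alpha$ for which universal sketches of tolerance $O(K^{-\alpha})$ exist as $K\to\infty$. ∎

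As in PFT, we first localize the problem.

**Lemma 1.** *Let $I$ be a half-open interval of length one, and let $\Phi$ be a finite set of functions on the disc $|z|\le h$. Suppose that for every $x\in I$, some combination of $r$ functions in $\Phi$ approximates $e^{xz}$ on the disc within $\epsilon$. Then there is a universal $(K,r)$-sketch of tolerance $\epsilon$ with $K=\lceil2\pi L/h\rceil\cdot|\Phi|$.*

The choice $\Phi=\{1,z,\dots,z^{r-1}\}$ gives order $r$ and corresponds to PFT. We use a set $\Phi$ that grows as $h$ shrinks. All proofs are in Appendix A.

### 3.3 Halving the number of terms

Let $\xi$ be a formal variable. On polynomials in $\xi$ of degree at most $d$, define a linear map $\Lambda_d$ by $\Lambda_d(\xi^j)=z^j\big/\big(j!\binom dj\big)$. The binomial theorem gives
$$\Lambda_d\big((y+x\xi)^d\big)=\sum_{j=0}^d y^{d-j}\frac{(xz)^j}{j!}.\tag{1}$$
For $y=1$ this is the Taylor polynomial of $e^{xz}$. For $|y|,|z|\le h$ and bounded $x$, it is $O(h^d)$. We may therefore add a term of the second kind to one of the first at little cost.

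**Lemma 2.** *Let $r\ge2$, $d=2r-2$, $0\le x<\theta\le1$ and $1\le b\le2$. Put*
$$w_0=1+b\xi^2,\qquad w_1=\xi+\theta\xi^2,\qquad y=\frac{x-\theta}{\theta x+b},\qquad c=\frac{b+2\theta x-x^2}{1-2\theta y-by^2}.$$
*Then $|y|\le\theta-x$ and $0<c\le3$. Moreover, there is a binary form $H$ of degree $r-1$, with coefficients of size $O(1)$, such that*
$$(1+x\xi)^d+c^{r-1}(y+\xi)^d=H(w_0,w_1).\tag{2}$$

Binary forms of degree $r-1$ make up a space of dimension $r$. Hence a single $r$-dimensional space approximates $e^{xz}$ within $O(h^{2r-2})$ for all $x$ with $0<\theta-x\le h$.

This alone gains nothing. We need $1/h$ values of $\theta$, and a separate basis for each would give $\sigma\approx h^{-2}$. The gain comes from sharing basis vectors.

### 3.4 Sharing counters through incidences

Fix an integer $B\ge2$ and let $h=B^{-2}$. For $i\in[r]$ and $-1\le j\le2rB-2$, define
$$s_i=i-\frac1B,\qquad q_{ij}=s_i+\xi+\frac jB\,\xi^2,\qquad \varphi_{ij}(z)=\Lambda_{2r-2}\big(q_{ij}^{\,r-1}\big).\tag{3}$$
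These $2r^2B$ polynomials $\varphi_{ij}$ form the set $\Phi$.

Given $x\in[0,1)$, write
$$\lfloor xB^2\rfloor+1=Bu+v,\qquad -1\le u\le B-2,\quad B+1\le v\le2B,\tag{4}$$
with integers $u,v$. Apply Lemma 2 with $\theta=(Bu+v)/B^2$ and $b=v/B$, so that $0<\theta-x\le h$. Since $\theta+bs_i=(u+iv)/B$, we have
$$s_iw_0+w_1=q_{i,\,u+iv}\qquad(i\in[r]).$$
Thus each of the $B^2$ lines passes through $r$ points of the grid (3).

The numbers $s_i$ are distinct, so the forms $(s_iW_0+W_1)^{r-1}$ are a basis of the binary forms of degree $r-1$ in $W_0,W_1$. Define weights $\lambda_i$ by
$$H(W_0,W_1)=\sum_{i\in[r]}\lambda_i\,(s_iW_0+W_1)^{r-1}.\tag{5}$$
Substitute $w_0,w_1$ and apply $\Lambda_d$ with $d=2r-2$. By (1) and (2),
$$\sum_{i\in[r]}\lambda_i\,\varphi_{i,\,u+iv}(z)=\sum_{j=0}^d\frac{(xz)^j}{j!}+c^{r-1}\sum_{j=0}^d y^{d-j}\frac{z^j}{j!}.\tag{6}$$

Algorithms 1 and 2 describe the resulting transform.

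> **Algorithm 1: Configuration phase**
>
> **Input:** $N$, $L$, $r$, $B$.
>
> 1. Set $p=\lceil2\pi LB^2\rceil$ and compute the polynomials $\varphi_{ij}$ in (3).
> 2. For each $n\in[N]$, write $pn/N=k_n+x$ with $k_n\in[p]$ and $x\in[0,1)$. Compute $u_n,v_n$ by (4) and the weights $\lambda_{n,i}$ by (5).

> **Algorithm 2: Computation phase**
>
> **Input:** $\boldsymbol a$ and the configuration. All counters $C[k,i,j]$ start at zero.
>
> 1. For each $n\in[N]$ and $i\in[r]$, add $\lambda_{n,i}a_n$ to $C[k_n,i,u_n+iv_n]$.
> 2. For each $k\in[p]$, expand $\sum_{i,j}C[k,i,j]\,\varphi_{ij}(z)=\sum_{l\le 2r-2}c_{kl}z^l$.
> 3. For each $l$, compute the DFT $(\hat c_{ml})_m$ of $(c_{kl})_{k\in[p]}$.
> 4. For each $m\in[L]$, output $\sum_l\hat c_{ml}\,(-2\pi\mathrm im/p)^l$.

### 3.5 Sharing with unrestricted weights

The lines above encode two base-$B$ digits of $x$. If the weights may be large, we can encode more digits and choose the target vectors freely.

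**Lemma 3.** *Fix integers $r,\beta\ge1$. For $l\in[r]$, let $v_l(\theta)$ be a polynomial with coefficients in a normed space such that $(\beta-1)\deg v_l\le l$. For every integer $B\ge2$ and every $\delta>0$, there is a set of $O(B)$ vectors with the following property. For each $\theta\in B^{-\beta}[B^\beta]$, the span of some $r$ of these vectors is within distance $\delta$ of each of $v_0(\theta),\dots,v_{r-1}(\theta)$. The constant in $O(B)$ depends only on $r$ and $\beta$.*

### 3.6 Theoretical analysis

Write $Q_r=\lfloor(r+1)^2/4\rfloor=\max_{1\le m\le r}m(r-m+1)$.

#### 3.6.1 Approximation bounds

**Theorem 4.** *For all integers $r\ge2$, $B\ge2$ and $L\ge1$, the construction of Section 3.4 is a stable universal $(K,r)$-sketch with*
$$K\le14r^2LB^3,\qquad \epsilon\le3^rB^{-4(r-1)}.$$
*In particular, $\epsilon=O\big((L/K)^{(4r-4)/3}\big)$. The computation phase takes $rN$ multiply–adds and $O(K+p\log p)$ further operations.*

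The sketches in the next theorem use Lemma 3, and we make no stability claim for them.

**Theorem 5.** *Fix $r\ge1$. For every integer $B\ge2$, the following $(K,r)$-sketches exist.*

*(a) For every $L$, a universal sketch with $K=O(LB^3)$ and $\epsilon=O(B^{-(4r-2)})$.*

*(b) For $L=r+1$, a universal sketch with $K=O(B)$ and $\epsilon=O(B^{-Q_r})$.*

*(c) For a fixed integer $\beta\ge2$, every $L$ and every $N\le LB^{\beta+1}$, a sketch with $K=O(LB^2)$ and $\epsilon=O\big(B^{-r(r+1)/(2\beta-2)}\big)$.*

#### 3.6.2 Lower bound

A trigonometric polynomial that annihilates the $r$ atoms of a sample is very small at that sample, so it has roots nearby. The next lemma shows that clusters of roots can occur in only a few places.

**Lemma 6.** *For every $d$ there is a constant $C_d$ with the following property. Let $V$ be a nonzero space of complex polynomials of degree less than $d$. Suppose that a nonzero $P\in V$ has at least $\dim V$ roots, counted with multiplicity, within distance $\rho>0$ of a point $x$. Then the Wronskian of a basis of $V$ has a root within distance $C_d\rho$ of $x$.*

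**Theorem 7.** *Fix $r\ge1$ and $\eta>0$. There is a constant $c(r,\eta)>0$ such that, for all $K\ge L>r$ and all $N$, the tolerance of every $(K,r)$-sketch satisfies*
$$\epsilon+\frac LN\ \ge\ c(r,\eta)\left(\frac LK\right)^{Q_r+\eta}.$$
*For universal sketches, the term $L/N$ can be omitted.*

The theorem assumes nothing about the size of the weights or the locality of the counters. Some term depending on $N$ is necessary, because $N$ counters can store the input exactly.

## 4 Comparison with PFT

We compare the proved exponents; we have not run experiments. Table 1 lists the values for several $r$.

**Table 1:** Orders of universal sketches for $L>r$. The middle rows show the better of PFT and the cited construction.

| Updates per sample $r$ | 1 | 2 | 3 | 4 | 5 | 7 | 10 | 16 |
|---|---|---|---|---|---|---|---|---|
| PFT | 1 | 2 | 3 | 4 | 5 | 7 | 10 | 16 |
| Stable (Theorem 4) | 1 | 2 | 3 | 4 | 16/3 | 8 | 12 | 20 |
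| Unrestricted (Theorem 5a) | 1 | 2 | 10/3 | 14/3 | 6 | 26/3 | 38/3 | 62/3 |
| Upper limit (Theorem 7) | 1 | 2 | 4 | 6 | 9 | 16 | 30 | 72 |

- **Q1. When is the order of PFT optimal?** For every $L>r$, we have $\max\{r,(4r-2)/3\}\le\alpha(r,L)\le Q_r$. Hence $\alpha(r,L)=r$ if and only if $r\le2$.
- **Q2. Can the lower bound be strengthened?** Theorems 5(b) and 7 give $\alpha(r,r+1)=Q_r$. No smaller exponent is valid for all $L>r$.
- **Q3. What does a known input length add?** Take $\beta=2$ and $N=LB^3$ in Theorem 5(c), so that $K=\Theta(L^{1/3}N^{2/3})$. PFT guarantees $O(\sigma^{-r})$, whereas our sketch guarantees $O(\sigma^{-r(r+1)/4})$. In this regime, fewer than $2\sqrt\alpha+1$ updates with unrestricted weights achieve an exponent $\alpha$.

These gains are asymptotic in $\sigma$ for fixed $r$. They do not imply a speedup at small oversampling.

## 5 Conclusions

The accuracy of a linear partial Fourier transform is not limited to one order per update. Sharing counters between different sample positions raises the order to $(4r-4)/3$ with bounded weights, and further with unrestricted weights. For universal sketches with $L>r$, the order never exceeds $\lfloor(r+1)^2/4\rfloor$, and this limit is attained for $L=r+1$. We have not determined the optimal order for wide bands when $r\ge3$. In particular, it remains open whether it grows linearly in $r$.

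## A Proofs

### A.1 Proof of Lemma 1

Let $I=[x_0,x_0+1)$, $p=\lceil2\pi L/h\rceil$ and $z_m=-2\pi\mathrm im/p$. Then $|z_m|\le h$ for $m\in[L]$. Every $t\in[0,1)$ equals $(k+x-x_0)/p$ for some $k\in[p]$ and $x\in I$, and
$$\gamma(t)_m=e^{(k-x_0)z_m}\,e^{xz_m}.$$
The first factor has modulus one. The atoms $\big(e^{(k-x_0)z_m}\varphi(z_m)\big)_{m\in[L]}$, for $k\in[p]$ and $\varphi\in\Phi$, therefore give the required sketch. ∎

### A.2 Proof of Lemma 2

We have $y<0$ and $|y|\le b|y|\le\theta-x\le\theta$. The denominator of $c$ equals $1+|y|(2\theta-b|y|)$, which is at least $1$. Its numerator is $b+x(2\theta-x)$, which lies in $[1,3]$. Hence $0<c\le3$.

A quadratic $q=q_0+q_1\xi+q_2\xi^2$ equals $q_0w_0+q_1w_1$ if and only if
$$\psi(q):=q_2-\theta q_1-bq_0=0.$$
Let $X=1+x\xi$ and $Y=y+\xi$. By the definitions of $y$ and $c$,
$$\psi(XY)=x-\theta(1+xy)-by=0,$$
$$\psi(X^2+cY^2)=(x^2-2\theta x-b)+c(1-2\theta y-by^2)=0.$$
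So the sum and the product of $X^2$ and $cY^2$ are the values at $(w_0,w_1)$ of the forms
$$E_1=(1+cy^2)W_0+2(x+cy)W_1,\qquad E_2=c\big(yW_0+(1+xy)W_1\big)^2.$$
Define $H_0=2$, $H_1=E_1$ and $H_k=E_1H_{k-1}-E_2H_{k-2}$. By induction, $H_k$ is a form of degree $k$ with coefficients bounded in terms of $k$, and $H_k(w_0,w_1)=X^{2k}+c^kY^{2k}$. Take $H=H_{r-1}$. ∎

### A.3 Proof of Lemma 3

For a small $\rho>0$, define
$$F(s,\theta)=\sum_{l\in[r]}\rho^l\,(s-1/B)^{r-1-l}\,v_l(\theta).$$
Our vectors are $F(i,j/B)$ for $i\in[r]$ and integers $0\le j\le\beta r^\beta B$. There are $O(B)$ of them.

Given $\theta=\sum_{k\in[\beta]}u_kB^{-k-1}$ with digits $u_k\in[B]$, put
$$u(s)=B^{-1}\sum_{k\in[\beta]}u_ks^k,\qquad G(s)=F(s,u(s)).$$
Then $u(1/B)=\theta$, and $G(0),\dots,G(r-1)$ are among our vectors.

By the degree assumption, $v_l(u(s))$ has degree at most $l$, so $G$ has degree at most $r-1$. By interpolation, every Taylor coefficient of $G$ at $s=1/B$ lies in the span of $G(0),\dots,G(r-1)$.

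Only the summands with index $l'\ge l$ contribute to the coefficient of $(s-1/B)^{r-1-l}$. The summand with index $l$ contributes exactly $\rho^lv_l(\theta)$. This coefficient, divided by $\rho^l$, therefore tends to $v_l(\theta)$ as $\rho\to0$. There are finitely many pairs $(\theta,l)$, so one sufficiently small $\rho$ works for all of them. ∎

### A.4 Proof of Theorem 4

Let $|z|\le h=B^{-2}\le1/4$ and $d=2r-2\ge2$. The first sum on the right of (6) differs from $e^{xz}$ by at most $\sum_{j>d}h^j/j!\le h^d/4$. Since $|y|\le h$ and $c\le3$, the second term has modulus at most $3^{r-1}e\,h^d$. The total error is at most $3^rh^d=3^rB^{-4(r-1)}$. Lemma 1 now gives a universal sketch with
$$K=\lceil2\pi LB^2\rceil\cdot2r^2B\le14r^2LB^3.$$

Up to binomial factors, (5) is a Vandermonde system whose nodes lie in $[-1,r]$ and are spaced one apart. Its right side is $O(1)$, so $\lambda_i=O(1)$. The coefficients of $q_{ij}$ are $O(1)$, and hence $\varphi_{ij}(z)=O(1)$ on the disc. This proves stability.

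Algorithm 2 applies the atoms from Lemma 1. Step 1 takes $rN$ multiply–adds, step 2 takes $O(K)$ operations, step 3 takes $O(p\log p)$, and step 4 takes $O(L)$. ∎

### A.5 Proof of Theorem 5

In each part we approximate the target by a combination of the vectors $v_l(\theta)$ with bounded coefficients. Lemma 3 then replaces these vectors by $r$ out of $O(B)$ others. The extra error is as small as we wish.

**(a)** Let $d=2r-1$, $h=B^{-2}$ and
$$v_l(\theta)=\Lambda_d\big((\xi+\theta\xi^2)^l\big),\qquad l\in[r].$$
We regard these as functions on $|z|\le h$ with the uniform norm. Since $v_l$ has degree $l$ in $\theta$, Lemma 3 applies with $\beta=2$ to the polynomials $v_l(1+\theta)$.

Given $x\in[1,2)$, choose $\theta\in1+B^{-2}[B^2]$ with $|x-\theta|\le h$. Put $y=1-x/\theta$, so that $|y|\le h$, and let $X=1+x\xi$ and $Y=y-x\xi$. Then
$$X+Y=1+y,\qquad XY=y-\frac{x^2}{\theta}(\xi+\theta\xi^2).$$
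The power sum $X^d+Y^d$ is a polynomial in $X+Y$ and $XY$, of degree at most $\lfloor d/2\rfloor=r-1$ in $XY$. Hence $\Lambda_d(X^d+Y^d)$ is a bounded combination of the $v_l(\theta)$. By (1), it equals $e^{xz}+O(h^d)$. Lemma 1 with $|\Phi|=O(B)$ gives $K=O(LB^3)$ and $\epsilon=O(B^{-(4r-2)})$.

**(b)** Every point of the unit circle equals $\mathrm i^k(1+\mathrm ix)/(1-\mathrm ix)$ for some $k\in[4]$ and $x\in[0,1]$. On each of these four arcs, $\gamma(t)$ is $(1-\mathrm ix)^{-r}$ times a fixed linear image of $(1,x,\dots,x^r)$. Since $|1-\mathrm ix|\ge1$, it suffices to approximate the latter vector.

Let $s=\lfloor(r+1)/2\rfloor$ and $\beta=r-s+1$, so that $s\beta=Q_r$. After a fixed rescaling of coordinates, $(1,x,\dots,x^r)$ is the coefficient vector of
$$(1+x\xi)^s+\sum_{s<j\le r}x^j\xi^j.$$
For $l<\beta-1$, let the $v_l$ be the $r-s$ constant vectors $\xi^j$ with $s<j\le r$. Let the remaining $s$ vectors be $\xi^j(1+\theta\xi)$ for $j\in[s]$. They satisfy the degree condition of Lemma 3.

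Choose $\theta\in B^{-\beta}[B^\beta]$ with $|x-\theta|\le B^{-\beta}$. The polynomial $(1+x\xi)^s-((x-\theta)\xi)^s$ is divisible by $1+\theta\xi$, with a quotient of degree less than $s$ and bounded coefficients. The target is therefore within $|x-\theta|^s\le B^{-Q_r}$ of a bounded combination of the $v_l(\theta)$.

**(c)** Cut $[N]$ into at most $LB$ blocks of length at most $q=\lceil N/(LB)\rceil\le B^\beta$. For $n=kq+j$ with $j\in[q]$, put $\theta=j/B^\beta$. Then
$$\gamma(n/N)_m=e^{-2\pi\mathrm imkq/N}\,e^{-2\pi\mathrm imj/N},\qquad 2\pi mj/N\le2\pi/B.$$
Let
$$d=\sum_{l\in[r]}\Big(1+\Big\lfloor\frac l{\beta-1}\Big\rfloor\Big)\ \ge\ \sum_{l\in[r]}\frac{l+1}{\beta-1}=\frac{r(r+1)}{2\beta-2}.$$
Replace the second exponential by the first $d$ terms of its Taylor series. The error is at most $(2\pi/B)^d/d!$.

The result is a polynomial in $\theta$ with $d$ terms and coefficients in $\mathbb C^L$. Split it into $r$ consecutive groups, where group $l$ has $1+\lfloor l/(\beta-1)\rfloor$ terms. It then reads $\sum_l\theta^{n_l}v_l(\theta)$ with $(\beta-1)\deg v_l\le l$. Apply Lemma 3, and multiply the resulting vectors coordinatewise by the first exponential. This uses $O(B)$ atoms for each block, and $O(LB^2)$ in total. ∎

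### A.6 Proof of Lemma 6

Suppose that no constant works. Affine changes of variable then give spaces $V_k$ of a common dimension $s$ with two properties:

- The Wronskian of $V_k$ has no root in the open unit disc.
- Some $P_k\in V_k$ has $s$ roots that tend to $0$ as $k\to\infty$.

Normalize $P_k$ and extend it to a basis of $V_k$ whose coefficient vectors are orthonormal. Along a subsequence, these bases converge to an orthonormal family. The Wronskian of the limit family is a nonzero polynomial, because its members are linearly independent.

The limit of $P_k$ has a root of multiplicity at least $s$ at $0$, so the limit Wronskian vanishes at $0$. By Hurwitz's theorem, the Wronskian of $V_k$ has a root in the unit disc for large $k$ in the subsequence. This is a contradiction. ∎

### A.7 Proof of Theorem 7

The universal case follows by letting $N\to\infty$. We may assume $\eta\le1$. By adding unused counters and adjusting the constant, we may also assume that $\sigma=K/L$ is large in terms of $r$ and $\eta$.

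Put $\alpha=Q_r+\eta$ and $\ell=\log\sigma$, with all logarithms in base two. We suppose that
$$\epsilon+\pi L/N\le\sigma^{-\alpha}$$
and derive a contradiction. All $O(\cdot)$ and $o(\cdot)$ terms refer to $\sigma\to\infty$ and are uniform in $L$, $N$ and the sketch.

Let $g(\tau)=L^{-1/2}\gamma(\tau/L)$, and use the Euclidean norm. For real $\tau$, the vectors $g(\tau),g(\tau+1),\dots,g(\tau+L-1)$ are an orthonormal basis, and $\|g^{(j)}(\tau)\|\le(2\pi)^j$. Rounding $\tau/L$ to the nearest sample position on the circle gives indices $T_1(\tau),\dots,T_r(\tau)\in[K]$, possibly with repetitions, such that
$$\operatorname{dist}\big(g(\tau),\operatorname{span}(R_{T_1},\dots,R_{T_r})\big)\le\sigma^{-\alpha}.\tag{7}$$

Choose $j_0=j_0(r)\ge1$ with
$$\sum_{j>j_0}\frac{(2\pi(r+1))^j}{j!}\le\frac12(2r+2)^{-1/2}.$$
Put $\delta=\eta/(2j_0)$ and $h=2^{-\lceil\delta\ell\rceil}$. Fix an integer $d>\max\{j_0,r,\alpha/\delta\}$, so that $h^d\le\sigma^{-\alpha}$.

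**Step 1: sampling atoms.** Let $\tau$ be uniform in $[0,L)$. Independently, draw sets $D_1,\dots,D_r\subseteq[K]$ by putting each index in each set independently with probability
$$\lambda=\frac1{4r(r+1)\sigma}.$$
Let $X_i=D_i\cup\{T_i(\tau)\}$, and write $X_A=(X_i)_{i\in A}$ for $A\subseteq\{1,\dots,r\}$.

Let $U_A$ be the orthogonal complement of the atoms indexed by $D_1\cup\dots\cup D_r\cup\{T_i:i\in A\}$. Put $U=U_{\{1,\dots,r\}}$, and let $\Pi$ be the orthogonal projection onto $U$. Let $\Pi'$ be the orthogonal projection onto the span of the atoms indexed by $\bigcup_iD_i$.

Since $\tau$ is uniform and independent of the $D_i$, for every integer $k$ we have
$$\mathbb E\|\Pi'g(\tau+k)\|^2=\frac{\mathbb E\operatorname{rank}\Pi'}L\le\frac1{4(r+1)}.$$
By Markov's inequality, $\sum_{k=0}^r\|\Pi'g(\tau+k)\|^2\le1/2$ with probability at least $1/2$.

The $r+1$ vectors $g(\tau+k)$ are orthonormal because $L>r$. Also, $I-\Pi-\Pi'$ is an orthogonal projection of rank at most $r$. On the same event, therefore,
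$$\sum_{k=0}^r\|\Pi g(\tau+k)\|^2\ge\frac12.\tag{8}$$

**Step 2: a polynomial with roots near the sample.** Write $\tau=(W+x)h$ with $W$ an integer and $x\in[0,1)$. The variables $W$ and $x$ are uniform and independent. For $f\in\mathbb C^L$, define
$$P_f(\zeta)=\sum_{j<d}\langle g^{(j)}(Wh),f\rangle\frac{(h\zeta)^j}{j!}.$$
Given $\tau$ and the $D_i$, let $f$ be a standard complex Gaussian vector in $U$, and put $P=P_f$. By (7) and Taylor's theorem, $P(x)$ has conditional standard deviation $O(\sigma^{-\alpha})$.

Suppose that (8) holds. Then $\|\Pi g(\tau+k)\|\ge(2r+2)^{-1/2}$ for some $k\le r$. Expand $g(\tau+k)$ about $Wh$, which is at distance at most $r+1$. The choice of $j_0$ gives $\|\Pi g^{(j)}(Wh)\|=\Omega(1)$ for some $j\le j_0$. Hence some coefficient of $P$ has conditional standard deviation $\Omega(h^{j_0})=\Omega(\sigma^{-\eta/2})$.

A centered complex Gaussian $G$ of variance $v$ has $|G|^2>10v$ with probability at most $1/10$, and $|G|^2<v/10$ with probability at most $1/10$. So with overall probability at least $1/3$,
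$$P\ne0\qquad\text{and}\qquad|P(x)|=O(\sigma^{-Q_r-\eta/2})\,\|P\|_1,\tag{9}$$
where $\|P\|_1$ is the sum of the moduli of the coefficients.

Order the roots $\zeta_1,\zeta_2,\dots$ of $P$ by increasing distance from $x$. The norm $\|P\|_1$ is at most the modulus of the leading coefficient times $\prod_j(1+|\zeta_j|)$. Since $1+|\zeta_j|\le3\max\{1,|x-\zeta_j|\}$, we obtain
$$\prod_j\min\{1,|x-\zeta_j|\}\le3^d\,|P(x)|/\|P\|_1.$$
For $1\le j\le d$, let $b_j$ be the largest integer in $[0,\lceil\alpha\ell\rceil]$ with $\min\{1,|x-\zeta_j|\}\le2^{-b_j}$. Put $b_j=0$ if there is no $j$th root. Then $b_1\ge\dots\ge b_d$, and (9) implies
$$\sum_{j=1}^db_j\ge(Q_r+\eta/2)\,\ell-O(1).\tag{10}$$
(If some $b_j$ equals $\lceil\alpha\ell\rceil$, then (10) is immediate.)

There are only $O(\ell^d)$ possible vectors $(b_j)$. We can thus fix one that satisfies (10), together with an event $\mathcal E$ of probability $2^{-o(\ell)}$ on which $P\ne0$ and this vector occurs. From now on, the $b_j$ are constants.

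Let $\mathbb P$ be the original measure and let $\mathbb P'=\mathbb P(\cdot\mid\mathcal E)$. Entropy $\mathsf H$ and mutual information $\mathsf I$ always refer to $\mathbb P'$. The relative entropy of $\mathbb P'$ from $\mathbb P$ is $\log(1/\mathbb P(\mathcal E))$. By the chain rule, for any random variables $Y$ and $Z$,
$$\mathbb E'\,\mathrm{KL}\big(\mathbb P'_{Y\mid Z}\,\big\|\,\mathbb P_{Y\mid Z}\big)=o(\ell).\tag{11}$$

For $0\le m\le r$, let $Z_m$ consist of $W$ and the first $b_{r-m+1}$ binary digits of $x$. Each $Z_m$ determines the preceding ones. Put $h_m=\mathsf H(Z_m\mid W)$.

Under $\mathbb P$, the variable $Z_m$ is uniform. Conditioning on $\mathcal E$ increases probabilities by a factor of at most $2^{o(\ell)}$, so $\mathsf H(Z_m)\ge\log(L/h)+b_{r-m+1}-o(\ell)$. Since $\mathsf H(W)\le\log(L/h)$,
$$b_{r-m+1}\le h_m+o(\ell).\tag{12}$$

**Step 3: any $m$ of the sets nearly determine $Z_m$.** We claim that
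$$\mathsf H(Z_m\mid W,X_A)=o(\ell)\qquad\text{whenever }|A|=m,\ 0\le m\le r.\tag{13}$$

Let $s=r-m+1$. Under $\mathbb P$, given $\tau$ and the $D_i$, draw a uniformly random subspace $F_A\subseteq U_A$ of dimension $\min\{s,\dim U_A\}$. We can couple it with $f$ so that $f\in F_A$, without changing either conditional law.

To see this, we may assume $U\ne0$, since otherwise $f=0$. The codimension of $U$ in $U_A$ is at most $s-1$, so $F_A\cap U\neq0$. A uniformly random line in $F_A\cap U$ has a law invariant under all unitary maps of $U$. It therefore has the same law as $\mathbb Cf$, and we identify the two lines. We make these couplings for all $A$ on one probability space.

The space $U_A$ is a function of $X_A$ and $(D_i)_{i\notin A}$, and the latter sets are independent of $(\tau,X_A)$. Hence, under $\mathbb P$, the subspace $F_A$ is conditionally independent of $\tau$ given $X_A$. It follows from (11) that
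$$\mathsf I(\tau;F_A\mid X_A)\le\mathbb E'\,\mathrm{KL}\big(\mathbb P'_{F_A\mid\tau,X_A}\,\big\|\,\mathbb P_{F_A\mid X_A}\big)=o(\ell).\tag{14}$$

The pair $(W,F_A)$ determines the polynomial space $V=\{P_{f'}:f'\in F_A\}$. This space has dimension at most $s$ and contains $P$.

If $b_s=0$, then (13) is trivial. Otherwise, on $\mathcal E$, the nonzero polynomial $P$ has $s$ roots within $2^{-b_s}$ of $x$. By Lemma 6, $x$ is within $C_d2^{-b_s}$ of one of the at most $d^2$ roots of the Wronskian of $V$. Given $(W,F_A)$, the variable $Z_m$ thus has $O(1)$ possible values. Since $Z_m$ and $W$ are functions of $\tau$,
$$\mathsf H(Z_m\mid W,X_A)\le\mathsf H(Z_m\mid W,F_A)+\mathsf I(\tau;F_A\mid X_A)=o(\ell).$$
This proves (13).

In particular, $A=\emptyset$ gives $h_0=o(\ell)$. By (12) and monotonicity, $b_j=o(\ell)$ for all $j>r$.

**Step 4: the entropy count.** For $1\le m\le r$, put $\Delta_m=h_m-h_{m-1}\ge0$ and
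$$e_m(Z)=\frac1{m\binom rm}\sum_{|A|=m}\mathsf H(X_A\mid Z).$$
Han's inequality (Han, 1978) states that $e_m(Z)\ge e_{m+1}(Z)$ for $m<r$ and any finite-valued random variables $X_1,\dots,X_r,Z$.

For $|A|=m$, equation (13) gives
$$\mathsf H(X_A\mid Z_{m-1})-\mathsf H(X_A\mid Z_m)=\Delta_m-\mathsf H(Z_m\mid Z_{m-1},X_A)\ge\Delta_m-o(\ell).$$
Hence $e_m(Z_{m-1})\ge e_m(Z_m)+\Delta_m/m-o(\ell)$. Alternating this with Han's inequality yields
$$\sum_{m=1}^r\frac{\Delta_m}m\le e_1(Z_0)-e_r(Z_r)+o(\ell).\tag{15}$$

It remains to bound the right side. Let $\nu$ be the law of $D_i$ under $\mathbb P$, and put
$$\Gamma=\frac1r\sum_{i=1}^r\mathbb E'[-\log\nu(X_i)].$$
Gibbs' inequality gives $e_1(Z_0)\le\Gamma$.

For every set $Y\subseteq[K]$,
$$\mathbb P(X_i=Y\mid\tau)=\mathbf 1[T_i\in Y]\big(\nu(Y)+\nu(Y\setminus\{T_i\})\big)\le\nu(Y)/\lambda.$$
Under $\mathbb P$, the $X_i$ are independent given $\tau$, so
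$$\mathbb P(X_1=Y_1,\dots,X_r=Y_r\mid Z_r)\le\lambda^{-r}\prod_i\nu(Y_i).$$
Together with (11), this gives
$$\mathsf H(X_1,\dots,X_r\mid Z_r)\ge r\Gamma-r\log(1/\lambda)-o(\ell).$$
Since $\log(1/\lambda)=\ell+O(1)$, we get $e_r(Z_r)\ge\Gamma-\ell-o(\ell)$. The right side of (15) is therefore at most $\ell+o(\ell)$.

Finally, combine this with (12), the conclusion of Step 3, and the bound $m(r-m+1)\le Q_r$:
$$\sum_{j=1}^db_j\le\sum_{m=1}^r(r-m+1)\Delta_m+o(\ell)\le Q_r\sum_{m=1}^r\frac{\Delta_m}m+o(\ell)\le Q_r\,\ell+o(\ell).$$
For large $\sigma$, this contradicts (10). ∎
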